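\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Hierarchical Over-the-Air Federated Learning:\\ A Corrected Convergence Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence of wireless hierarchical federated learning, in which mobile users reach a parameter server through intermediate servers and both hops use over-the-air aggregation. Ayg\"un, Kazemi, G\"und\"uz and Duman (2022) stated a mean-square error bound for this scheme. We show that the bound is false as stated, already for quadratic losses, so we cannot offer a proof of that statement. We instead give a short proof of a corrected bound that needs no additional hypothesis and covers the entire range of learning rates. The proof combines one Gaussian moment identity with one telescoping inequality, and it does not use smoothness. The correction rescales the contraction rate and adds two terms, one for the bias caused by path loss and one for channel errors that enter later gradients. Counterexamples show that none of the three changes can be omitted. With renormalized receivers, the originally stated contraction factor is recovered.
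\end{abstract}

\section{Introduction}
Much of the data used to train learning models is collected by wireless devices, and moving it to a data center is expensive and intrusive. In \textit{federated learning} (FL), mobile users (MUs) run stochastic gradient descent (SGD) on their own data, and a parameter server (PS) merges their updates \cite{mcmahan}.

Since the PS needs only a sum, the MUs can transmit together and let the channel do the addition. This is called over-the-air (OTA) aggregation \cite{amiri2020}. A multi-antenna receiver makes it possible without channel knowledge at the transmitters, and convergence for that case is analyzed in \cite{blind}. When the path losses differ, OTA aggregation may optimize a reweighted loss. This effect is quantified in \cite{abrar} for a single-hop scheme with channel inversion.

Hierarchical FL places intermediate servers (ISs) near groups of MUs \cite{abad}. An OTA version with an error-free second hop is studied in \cite{icc}, and a different algorithm with randomly located interfering clusters in \cite{azimi}. The wireless hierarchical FL (W-HFL) scheme of Ayg\"un \textit{et al.} \cite{whfl} uses OTA aggregation on both hops. Its main result, \cite[Theorem 1]{whfl}, bounds the mean-square distance to the optimum. The argument follows \cite{blind}: it compares the OTA update with an ideal one, expands the received signal into nine terms, and takes fifteen lemmas. We know of no other argument for this bound.

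Our aim was to shorten that proof, but the statement itself turns out to need repair. Our contributions are the following.
\begin{itemize}
\item We prove a corrected bound (Theorem~\ref{thm}) for any numbers of users, clusters, antennas and local iterations, and for arbitrary path losses and datasets. The proof is contained in Appendices A and B.
\item We compare it with the bound of \cite{whfl} term by term (Corollary~\ref{cor:compare}), and we show that each of the three differences is needed (Proposition~\ref{prop}). In particular, \cite[Theorem 1]{whfl} is false under the only non-vacuous reading of its gradient assumption (Remark 1).
\end{itemize}

The tools are classical. Comparing each gradient with the one at the start of the round is the incremental subgradient estimate of Nedi\'c and Bertsekas \cite{nedic}. Auxiliary iterates of the kind we use come from perturbed iterate analysis \cite{mania,stich}, and Lemma~\ref{lem:three} is a form of cyclic monotonicity \cite{rock}. Lemma~\ref{lem:channel} condenses moment calculations of the type found in \cite{blind}, and our bias term plays the same role as the one in \cite{abrar}. The simplification comes from applying the channel identity one hop at a time, and from treating each aggregation as a convex combination inside a single telescoping sum.

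Sections~\ref{sec:model} and \ref{sec:whfl} describe the learning problem and the channel. Section~\ref{sec:conv} states the results, Section~\ref{sec:num} works out a small example, and Section~\ref{sec:concl} concludes. All statements about \cite{whfl} concern its arXiv version of July 2022; we have not examined the 2024 journal version.

\section{System Model}\label{sec:model}
There are $C$ clusters, each with one IS and $M$ MUs. We write $u=(c,m)$ for MU $m$ of cluster $c$; whenever $u$ and $c$ occur together, $c$ is the cluster of $u$ unless stated otherwise. MU $u$ has a dataset $\mathcal B_u$ and an empirical loss $F_u:\mathbb R^{2N}\to\mathbb R$. The goal is to minimize
\begin{equation}
F(\bt)=\sum_u \frac{|\mathcal B_u|}{B}F_u(\bt),\qquad B=\sum_u|\mathcal B_u|.
\end{equation}

The initial model $\bt_{PS}(0)$ is deterministic. Global iteration $t$ starts from $\bt_{IS,c}^1=\bt_{PS}(t)$ and contains $I$ cluster iterations. In cluster iteration $i$, MU $u$ sets $\bt_u^{i,1}=\bt_{IS,c}^i$ and computes
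\begin{equation}
\bt_u^{i,j+1}=\bt_u^{i,j}-\eta(t)\bm g_u^{i,j}\quad(1\le j\le\tau),\qquad
\bm\Delta_u^i=\bt_u^{i,\tau+1}-\bt_u^{i,1}.
\end{equation}
Given the past, the stochastic gradient $\bm g_u^{i,j}$ has mean $\nabla F_u(\bt_u^{i,j})$. We omit $t$ when it is fixed, and write $\rms{\bm x}=(\E\|\bm x\|^2)^{1/2}$.

\section{Wireless Hierarchical Federated Learning (W-HFL)}\label{sec:whfl}
\subsection{Ideal Communication}
Over error-free links, each server would average what it receives, and the global model would move by
\begin{equation}\label{eq:ideal}
\frac1{MC}\sum_{u,i}\bm\Delta_u^i .
\end{equation}

\subsection{OTA Communication}
We identify $\mathbb R^{2N}$ with $\mathbb C^N$, which preserves norms. The two hops have the same form. Transmitters $v\in\mathcal V$ send vectors $\bm x_v$ with power multiplier $P$, and antenna $k$ of a $K$-antenna receiver observes
\begin{equation}
\bm y_k=P\sum_{v\in\mathcal V}\bm h_{v,k}\circ\bm x_v+\bm z_k,
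\end{equation}
where $\circ$ is the entrywise product. The entries of $\bm h_{v,k}$ are $\mathcal{CN}(0,\beta_v\sigma_h^2)$ with large-scale gain $\beta_v>0$, and those of $\bm z_k$ are $\mathcal{CN}(0,\sigma_z^2)$. As in \cite{whfl}, the fading and noise vectors are independent of each other and of the past, and the downlinks are error-free. A receiver serving the set $\mathcal S\subseteq\mathcal V$ forms
\begin{equation}\label{eq:R}
\bm R=\frac{1}{KP\sigma_h^2\beta_{\mathcal S}}\sum_{k=1}^K\Big(\sum_{v\in\mathcal S}\bm h_{v,k}\Big)^{*}\circ\bm y_k,\qquad \beta_{\mathcal S}=\sum_{v\in\mathcal S}\beta_v .
\end{equation}

\begin{lemma}\label{lem:channel}
For fixed transmitted vectors,
\begin{equation}
\E\bm R=\sum_{v\in\mathcal S}\frac{\beta_v}{\beta_{\mathcal S}}\bm x_v,\qquad
\E\|\bm R-\E\bm R\|^2=\frac1{K\beta_{\mathcal S}}\Big(\sum_{v\in\mathcal V}\beta_v\|\bm x_v\|^2+\frac{N\sigma_z^2}{P^2\sigma_h^2}\Big).
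\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Each IS adds $a\bm R$ to its model and the PS adds $b\bm R$, where $a,b\in(0,1]$ are receiver gains. We put $\kappa=ab$. \emph{The scheme of \cite{whfl} is the case $a=1/M$, $b=1/C$.}

Let $\beta_{u,c}$ be the gain from an arbitrary MU $u$ to IS $c$, and $\beta_{IS,c}$ the gain from IS $c$ to the PS. With $\bar\beta_c=\sum_m\beta_{(c,m),c}$ and $\bar\beta=\sum_c\beta_{IS,c}$, define
\begin{equation}
p_{c,m}=\frac{\beta_{(c,m),c}}{\bar\beta_c},\qquad q_c=\frac{\beta_{IS,c}}{\bar\beta},\qquad w_{c,m}=q_cp_{c,m}.
\end{equation}
Thus $\sum_mp_{c,m}=\sum_cq_c=\sum_uw_u=1$.

\subsubsection{Cluster Aggregation}
All $MC$ users send $\bm\Delta_u^i$ with multiplier $P_t$. IS $c$ has $K$ antennas and serves its own cluster. By Lemma~\ref{lem:channel},
\begin{gather}
\bt_{IS,c}^{i+1}=\bt_{IS,c}^i+a\sum_mp_{c,m}\bm\Delta_{c,m}^i+\bm e_c^i,\label{eq:IS}\\
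\E\|\bm e_c^i\|^2=\frac{a^2}{K\bar\beta_c}\Big(\sum_{\text{all }u}\beta_{u,c}\E\|\bm\Delta_u^i\|^2+\frac{N\sigma_z^2}{P_t^2\sigma_h^2}\Big).\label{eq:ISvar}
\end{gather}

\subsubsection{Global Aggregation}
IS $c$ sends $\bt_{IS,c}^{I+1}-\bt_{PS}(t)$ with multiplier $P_{IS,t}$. The PS has $K'$ antennas and serves all ISs. By the same lemma,
\begin{gather}
\bt_{PS}(t+1)=\bt_{PS}(t)+b\sum_cq_c\big(\bt_{IS,c}^{I+1}-\bt_{PS}(t)\big)+\bm e_{PS},\label{eq:PS}\\
\E\|\bm e_{PS}\|^2=\frac{b^2}{K'}\sum_cq_c\E\|\bt_{IS,c}^{I+1}-\bt_{PS}(t)\|^2+\nu_{PS},\qquad
\nu_{PS}=\frac{b^2N\sigma_z^2}{K'P_{IS,t}^2\sigma_h^2\bar\beta}.\label{eq:PSvar}
\end{gather}

Each error has mean zero given everything computed before its transmission, and simultaneous errors at different ISs are conditionally independent. Hence \emph{the errors are orthogonal in mean square to one another and to all earlier quantities.}

\section{Convergence Analysis}\label{sec:conv}
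Let $\bt^*$ minimize $F$, let $F^*=F(\bt^*)$, and write $D(t)=\E\|\bt_{PS}(t)-\bt^*\|^2$. The hypotheses are those of \cite{whfl}.

\begin{assumption}\label{as:convex}
Each $F_u$ is $L$-smooth and $\mu$-strongly convex. That is, for all $\bm x,\bm y$,
\[
\tfrac\mu2\|\bm x-\bm y\|^2\le F_u(\bm x)-F_u(\bm y)-\ip{\nabla F_u(\bm y)}{\bm x-\bm y}\le\tfrac L2\|\bm x-\bm y\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:grad}
$\E\|\bm g_u^{i,j}(t)\|^2\le G^2$ for all $u,i,j,t$.
\end{assumption}

\noindent\textbf{Remark 1.} The expectation in Assumption~\ref{as:grad} is over all randomness. In \cite{whfl} it is written $\E_\xi$, which could also mean an almost sure bound given the iterate. That condition implies ours, so our upper bounds cover it. However, it can never hold for all $t$ when $\sigma_z>0$: the noise makes $\bt_{PS}(1)$ unbounded, and the gradient of a strongly convex function grows at least linearly.

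\smallskip
To state the bound, define $\rho_c=\sum_{\text{all }u}\beta_{u,c}/\bar\beta_c$ and $\gamma_c=q_c^2+q_c/K'$. With $\eta=\eta(t)$, let
\begin{equation}
\begin{gathered}
\delta=\eta\tau IG,\qquad
\nu_c=\frac{a^2}{K}\Big(\rho_c\eta^2\tau^2G^2+\frac{N\sigma_z^2}{P_t^2\sigma_h^2\bar\beta_c}\Big),\\
\omega^2=(I-1)\sum_cq_c\nu_c,\qquad
\zeta=\Big\|\sum_uw_u\nabla F_u(\bt^*)\Big\|.
\end{gathered}
\end{equation}
Note that $\omega=0$ if $I=1$, and that $\zeta=0$ if $w_u=|\mathcal B_u|/B$ for all $u$ or if the losses share a minimizer.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:convex} and \ref{as:grad}, if $0\le\eta(t)\le1/(\kappa\mu\tau I)$ for all $t$, then
\begin{equation}\label{eq:bound}
D(t)\le\Big(\prod_{k=0}^{t-1}X(k)\Big)D(0)+\sum_{l=0}^{t-1}Y(l)\prod_{k=l+1}^{t-1}X(k),
\end{equation}
where $X(t)=1-\kappa\mu\eta(t)\tau I$ and
\begin{equation}\label{eq:Y}
Y(t)=\kappa\Big(1+\frac b{K'}\Big)\delta(\delta+2\omega)+b^2I\sum_c\gamma_c\nu_c+\nu_{PS}+\frac{2\kappa\eta(t)\tau I}{\mu}\zeta^2 .
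\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Smoothness is needed only to pass to the loss, through $F(\bt)-F^*\le\frac L2\|\bt-\bt^*\|^2$.

\begin{corollary}
$\E F(\bt_{PS}(t))-F^*$ is at most $L/2$ times the right-hand side of \eqref{eq:bound}.
\end{corollary}

We now compare with \cite[Theorem 1]{whfl}. There $\kappa=1/(MC)$, and \eqref{eq:bound} is asserted for $0\le\eta\le\min\{1,1/(\mu\tau I)\}$ with $X$ and $Y$ replaced by
\begin{equation}\label{eq:claimed}
X_0=1-\mu\eta I\big(\tau-\eta(\tau-1)\big),\qquad Y_0=T_1+\dots+T_5 .
\end{equation}
In our notation, and for $C\ge2$ so that $T_2$ is defined,
\begin{align*}
T_1&=\delta^2\Big(1-2\kappa+\kappa^3\,\frac{2K'+2+(M-1)(K-1)(I-1)(2+(K'-1)(C-1))}{KK'I}\Big),\\
T_2&=\kappa^2\eta^2\tau^2IG^2\,\frac{2+(M-1)(C-2)(K-1)(I-1)}{KK'M(C-1)}\Big(1-\sum_cq_c^2\Big),\\
T_3&=\frac{\kappa^2\eta^2\tau^2IG^2}{K}\sum_c\gamma_c\Big(\rho_c-\sum_mp_{c,m}^2\Big),\\
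T_4&=\nu_{PS}+\frac{\kappa^2IN\sigma_z^2}{KP_t^2\sigma_h^2}\sum_c\frac{\gamma_c}{\bar\beta_c},\\
T_5&=\eta^2IG^2\Big(\big(1+\mu(1-\eta)\big)\frac{\tau(\tau-1)(2\tau-1)}6+\tau^2+\tau-1\Big)+2\eta I(\tau-1)\Gamma,
\end{align*}
with $\Gamma=F^*-\sum_u(|\mathcal B_u|/B)\min F_u\ge0$. The term $T_3$ merges the third and fourth lines of the printed formula. We have repaired three apparent misprints: the cluster indices of the inter-cluster gains are transposed, a sum over a free user index is missing, and $P_{IS,t}$ appears in place of $P_t$ in the last noise fraction. The counterexamples below do not depend on these repairs.

\begin{corollary}\label{cor:compare}
Let $0\le\eta(t)\le\min\{1,1/(\mu\tau I)\}$ for all $t$.
\begin{enumerate}
\item[(i)] For the receivers of \cite{whfl}, with $C\ge2$ and $MC\ge4$, the bound \eqref{eq:bound} holds with
\begin{equation}\label{eq:repair}
1-\frac{\mu\eta\tau I}{MC}\quad\text{and}\quad
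Y_0+\frac{2\eta\tau I}{\mu MC}\zeta^2+\frac{3\delta\omega}{MC}
\end{equation}
in place of $X$ and $Y$.
\item[(ii)] For the renormalized receivers $a=b=1$, it holds with $X_0$ in place of $X$ and with $Y$ given by \eqref{eq:Y}.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(i) Since $b\le1/2$ and $\kappa\le1/4$, we have $\kappa(1+b/K')\le3\kappa/2\le1-2\kappa$. The first term of \eqref{eq:Y} is therefore at most $T_1+3\kappa\delta\omega$. The next two terms add up to
\[
T_3+T_4+\frac{\kappa^2\eta^2\tau^2IG^2}{K}\sum_c\gamma_c\sum_mp_{c,m}^2\le T_3+T_4+T_5,
\]
because $\sum_c\gamma_c\le2$. Finally, $T_2\ge0$. (ii) Here $0\le X\le X_0$.
\end{IEEEproof}

The pair \eqref{eq:repair} differs from \eqref{eq:claimed} in the rate, in the $\zeta$ term and in the $\omega$ term. The next result shows that none of these can be left out.

\begin{proposition}\label{prop}
Consider the receivers of \cite{whfl}, with $C\ge2$ and $\tau=1$. In each case below there is an instance that satisfies Assumptions~\ref{as:convex} and \ref{as:grad} and the learning rate condition of \cite{whfl}, and that violates the bound asserted with \eqref{eq:claimed}.
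\begin{enumerate}
\item[(i)] $I=1$ and $MC\ge3$, with any gains and antenna numbers. The instance has $\zeta=\omega=0$, and the bound fails at $t=1$.
\item[(ii)] $I=1$ and $w$ is not uniform. The instance has $\omega=0$, and the bound fails for all large $t$, even with $X$ in place of $X_0$.
\item[(iii)] $I=2$, $M=K=K'=1$ and $C$ is large. The instance has $\zeta=0$, and the bound fails at $t=1$, even with $1$ in place of $X_0$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\noindent\textbf{Remark 2.} The step responsible for (i) and (ii) is \cite[Lemma 3]{whfl}, which treats the OTA update as an unbiased estimate of \eqref{eq:ideal}. By \eqref{eq:IS} and \eqref{eq:PS}, the OTA update is $\kappa\sum_{u,i}w_u\bm\Delta_u^i$ plus zero-mean errors. Even when all gains are equal, this is only $1/(MC)$ times \eqref{eq:ideal}. Taking $a=b=1$ removes the factor, but it also scales up the noise. The noise terms of \eqref{eq:Y} cannot be reduced, since $D(t+1)=D(t)+Y(t)$ holds exactly when $\eta(t)=0$.

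\noindent\textbf{Remark 3.} Take $C=I=a=b=1$, unit gains and equal dataset sizes, and let the second hop be error-free, which deletes the terms containing $1/K'$. Then $X=1-\mu\eta\tau$ and
\[
Y=\Big(1+\frac1K\Big)\eta^2\tau^2G^2+\frac{N\sigma_z^2}{KMP_t^2\sigma_h^2}.
\]
This implies the case of \cite[Theorem 1]{blind} with perfect receiver channel knowledge and equal dataset sizes, and it removes the terms in $\Gamma$ and $\tau^3$ from that bound.

\section{Numerical Results}\label{sec:num}
The following instance can be checked by hand. Use the receivers of \cite{whfl} with $M=C=2$ and $I=\tau=K=K'=N=1$. Set all large-scale gains, both power multipliers and $\sigma_h$ to one. Let $F_u(\bt)=\frac12\|\bt\|^2$ with exact gradients, $\|\bt_{PS}(0)\|=1$ and $\eta=\sigma_z=0.1$. Equations \eqref{eq:IS}--\eqref{eq:PSvar} give
\begin{equation}
D(t+1)=\Big(\big(1-\tfrac\eta4\big)^2+\tfrac{\eta^2}4\Big)D(t)+\tfrac{11}{64}\eta^2 .
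\end{equation}
Hence $D(t)\le1$ for all $t$, so the assumptions hold with $\mu=L=G=1$, and $D(1)\approx0.955$. The terms $T_1,\dots,T_5$ equal $36$, $2$, $9$, $11$ and $64$ times $\eta^2/64$. The bound asserted in \cite{whfl} is thus $0.9+\frac{122}{64}\eta^2\approx0.919$, which is below the true value. Theorem~\ref{thm} gives $0.975+\frac{47}{64}\eta^2\approx0.982$.

\section{Conclusions}\label{sec:concl}
The convergence bound stated for W-HFL in \cite{whfl} does not hold, but a bound of the same form holds under the same hypotheses and has a short proof. It shows that the receiver gains set the contraction rate, that path loss reweights the objective, and that repeated cluster aggregation lets channel errors affect the gradients. We have shown that each effect must appear in the bound; we do not claim that all the constants are optimal.

\appendices
\section*{Appendix A: Proof of Theorem~\ref{thm}}
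Strong convexity enters only through the following inequality.

\begin{lemma}\label{lem:three}
If $f$ is differentiable and $\mu$-strongly convex, then for all $\bm x,\bm y,\bm z$,
\[
\ip{\nabla f(\bm x)}{\bm x-\bm z}\ge\ip{\nabla f(\bm y)}{\bm x-\bm y}+\ip{\nabla f(\bm z)}{\bm y-\bm z}+\tfrac{3\mu}4\|\bm y-\bm z\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Add the strong convexity lower bounds for $f(\bm z)-f(\bm x)$, $f(\bm x)-f(\bm y)$ and $f(\bm y)-f(\bm z)$, and use $\|\bm z-\bm x\|^2+\|\bm x-\bm y\|^2\ge\frac12\|\bm y-\bm z\|^2$.
\end{IEEEproof}

Fix $t$ and write $\bt=\bt_{PS}(t)$. Assumption~\ref{as:grad} gives $\rms{\bm\Delta_u^i}\le\eta\tau G$, so $\E\|\bm e_c^i\|^2\le\nu_c$ by \eqref{eq:ISvar}. By induction, all iterates have finite second moments. We separate the gradient steps from the channel errors by setting
\[
\bm s_c^i=a\sum_{l<i}\sum_mp_{c,m}\bm\Delta_{c,m}^l,\qquad
\bm r_u^{i,j}=\bm s_c^i-\eta\sum_{l<j}\bm g_u^{i,l},\qquad
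\bm n_c^i=\sum_{l<i}\bm e_c^l,\qquad
\bar{\bm n}^i=b\sum_cq_c\bm n_c^i .
\]
With $\bm d=\bt-\bt^*+\bar{\bm n}^{I+1}$, the updates \eqref{eq:IS} and \eqref{eq:PS} yield
\begin{equation}\label{eq:split}
\bt_u^{i,j}=\bt+\bm r_u^{i,j}+\bm n_c^i,\qquad
\bt_{PS}(t+1)-\bt^*=\bm d+b\sum_cq_c\bm s_c^{I+1}+\bm e_{PS}.
\end{equation}
Let $\ell=(i-1)\tau+j-1$ be the number of steps that precede step $(i,j)$. The triangle inequality and the orthogonality of the errors give
\begin{equation}\label{eq:sizes}
\rms{\bm r_u^{i,j}}\le\ell\eta G,\qquad \rms{\bm s_c^{I+1}}\le a\delta,\qquad \E\|\bm n_c^i\|^2\le(i-1)\nu_c,
\end{equation}
and $\E\|\bm d\|^2\le D(t)+b^2I\sum_cq_c^2\nu_c$.

\textit{Step 1: Telescoping.} For each outcome, $\psi(\bm x)=\|\bm d+\bm x\|^2$ is convex. Moreover, $\bm s_c^1=\bm0$, $\bm r_u^{i,1}=\bm s_c^i$, and $\bm s_c^{i+1}=(1-a)\bm s_c^i+a\sum_mp_{c,m}\bm r_{c,m}^{i,\tau+1}$. Applying Jensen's inequality first at the PS and then at the ISs,
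\begin{align}
\psi\Big(b\sum_cq_c\bm s_c^{I+1}\Big)-\psi(\bm0)
&\le b\sum_{c,i}q_c\big(\psi(\bm s_c^{i+1})-\psi(\bm s_c^i)\big)\nonumber\\
&\le\kappa\sum_{u,i}w_u\big(\psi(\bm r_u^{i,\tau+1})-\psi(\bm r_u^{i,1})\big)\nonumber\\
&=\kappa\sum_{u,i,j}w_u\big(\eta^2\|\bm g_u^{i,j}\|^2-2\eta\ip{\bm g_u^{i,j}}{\bm d+\bm r_u^{i,j}}\big).\label{eq:tele}
\end{align}

\textit{Step 2: A single gradient step.} Fix $i\le I$ and $j\le\tau$. By \eqref{eq:split}, $\bm d+\bm r_u^{i,j}=\bt_u^{i,j}-\bt^*+\bar{\bm n}^{I+1}-\bm n_c^i$. The gradient $\bm g_u^{i,j}$ is unbiased, and it is orthogonal to the errors of cluster iterations $i,\dots,I$. Therefore
\begin{equation}\label{eq:two}
\E\ip{\bm g_u^{i,j}}{\bm d+\bm r_u^{i,j}}
=\E\ip{\nabla F_u(\bt_u^{i,j})}{\bt_u^{i,j}-\bt^*}-\E\ip{\bm g_u^{i,j}}{\bm n_c^i-\bar{\bm n}^i}.
\end{equation}
Apply Lemma~\ref{lem:three} with $(\bm x,\bm y,\bm z)=(\bt_u^{i,j},\bt,\bt^*)$. The vector $\nabla F_u(\bt)$ is orthogonal to $\bm n_c^i$, and $\rms{\nabla F_u(\bt)}\le\rms{\bm g_u^{1,1}}\le G$. By \eqref{eq:sizes}, the first term on the right of \eqref{eq:two} is thus at least
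\[
-\ell\eta G^2+\E\ip{\nabla F_u(\bt^*)}{\bt-\bt^*}+\tfrac{3\mu}4D(t).
\]
Now average over $u$ with weights $w_u$. The middle term becomes at least $-\zeta\sqrt{D(t)}\ge-\frac\mu4D(t)-\zeta^2/\mu$. The average of the last inner product in \eqref{eq:two} is at most $G\omega$, by the Cauchy--Schwarz inequality and
\[
\sum_cq_c\E\|\bm n_c^i-\bar{\bm n}^i\|^2=\sum_cq_c\E\|\bm n_c^i\|^2-\Big(\frac2b-1\Big)\E\|\bar{\bm n}^i\|^2\le\omega^2 .
\]
Altogether,
\[
\sum_uw_u\E\ip{\bm g_u^{i,j}}{\bm d+\bm r_u^{i,j}}\ge\frac\mu2D(t)-\frac{\zeta^2}\mu-\ell\eta G^2-G\omega .
\]
Insert this into \eqref{eq:tele}, and use $\sum_{\ell=0}^{\tau I-1}(2\ell+1)=\tau^2I^2$ and the bound on $\E\psi(\bm0)=\E\|\bm d\|^2$. We obtain
\begin{equation}\label{eq:main}
\E\Big\|\bm d+b\sum_cq_c\bm s_c^{I+1}\Big\|^2\le X(t)D(t)+\kappa\delta(\delta+2\omega)+b^2I\sum_cq_c^2\nu_c+\frac{2\kappa\eta\tau I}\mu\zeta^2 .
\end{equation}

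\textit{Step 3: The second hop.} IS $c$ transmits $\bm s_c^{I+1}+\bm n_c^{I+1}$, and $\bm s_c^{I+1}$ is orthogonal to $\bm e_c^I$. By \eqref{eq:sizes},
\[
\E\|\bm s_c^{I+1}+\bm n_c^{I+1}\|^2\le a^2\delta^2+2a\delta\sqrt{(I-1)\nu_c}+I\nu_c .
\]
Since $\sum_cq_c\sqrt{(I-1)\nu_c}\le\omega$ and $a\le1$, equation \eqref{eq:PSvar} gives
\begin{equation}\label{eq:last}
\E\|\bm e_{PS}\|^2\le\frac{\kappa b}{K'}\delta(\delta+2\omega)+\frac{b^2I}{K'}\sum_cq_c\nu_c+\nu_{PS}.
\end{equation}
In \eqref{eq:split}, $\bm e_{PS}$ is orthogonal to the other terms, so $D(t+1)$ is the sum of the left-hand sides of \eqref{eq:main} and \eqref{eq:last}. Hence $D(t+1)\le X(t)D(t)+Y(t)$. As $X(t)\ge0$, induction proves \eqref{eq:bound}. \hfill$\blacksquare$

\section*{Appendix B: Proof of Lemma~\ref{lem:channel}}
Fix an antenna and a coordinate, and let $H=\sum_{v\in\mathcal S}h_v$ and $y=P\sum_{v\in\mathcal V}h_vx_v+z$. Then $\E[H^*y]=P\sigma_h^2\sum_{v\in\mathcal S}\beta_vx_v$, which gives the mean.

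The pair $(H,y)$ is jointly circularly symmetric Gaussian, so $y=\lambda H+y'$ for a constant $\lambda$ and a centered $y'$ independent of $H$. The two summands of $H^*y=\lambda|H|^2+H^*y'$ are uncorrelated, and the exponential variable $|H|^2$ has variance $(\E|H|^2)^2$. Consequently,
\begin{align*}
\operatorname{Var}(H^*y)&=\E|H|^2\big(|\lambda|^2\E|H|^2+\E|y'|^2\big)=\E|H|^2\,\E|y|^2\\
&=\sigma_h^2\beta_{\mathcal S}\Big(P^2\sigma_h^2\sum_{v\in\mathcal V}\beta_v|x_v|^2+\sigma_z^2\Big).
\end{align*}
Sum over the $K$ independent antennas and the $N$ coordinates, and divide by $(KP\sigma_h^2\beta_{\mathcal S})^2$. \hfill$\blacksquare$

\section*{Appendix C: Proof of Proposition~\ref{prop}}
In all instances, each MU holds one sample, so gradients are exact. Also $\mu=1$ and $P_t=P_{IS,t}$. The constant $G$ will not depend on $\eta$, and $\tau=1$ removes the $\Gamma$ term. Hence $Y_0=T_4+O(\eta^2)$ as $\eta\to0$, with or without the repairs of the misprints.

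\textit{Parts (i) and (ii).} Let $F_u(\bt)=\frac12\|\bt-\bm\phi_u\|^2$ with $\|\bm\phi_u\|\le1$. Take $\|\bt_{PS}(0)\|=1$, $P_t=1$, a constant learning rate $\eta>0$, and $\sigma_z=\eta$. Then $Y_0=O(\eta^2)$. With $\bar{\bm\phi}=\sum_uw_u\bm\phi_u$, the updates become
\begin{equation}\label{eq:quad}
\bt_{PS}(t+1)-\bar{\bm\phi}=(1-\kappa\eta)\big(\bt_{PS}(t)-\bar{\bm\phi}\big)+\bar{\bm n}^2+\bm e_{PS}.
\end{equation}

We first verify Assumption~\ref{as:grad}. Put $W(t)=\E\|\bt_{PS}(t)-\bar{\bm\phi}\|^2$, so that $W(0)\le4$. If $W(t)\le4$, then every gradient of round $t$ has root mean square at most $4$. By \eqref{eq:ISvar} and \eqref{eq:PSvar}, the errors in \eqref{eq:quad} then have second moment at most $c_0\eta^2$, where $c_0$ does not depend on $t$ or $\eta$. Thus $W(t+1)\le4(1-\kappa\eta)^2+c_0\eta^2\le4$ for all sufficiently small $\eta$. By induction, Assumption~\ref{as:grad} holds with $G=4$.

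For (i), take all $\bm\phi_u=\bm0$. Then $\bt^*=\bm0$, $\zeta=0$, and
\[
D(1)\ge\|\E\bt_{PS}(1)\|^2=(1-\kappa\eta)^2\ge1-\tfrac23\eta .
\]
The asserted bound is $1-\eta+O(\eta^2)$, which is smaller when $\eta$ is small.

For (ii), choose $u_0$ with $w_{u_0}\ne1/(MC)$. Let $\bm\phi_{u_0}$ be a unit vector and let the other $\bm\phi_u$ vanish. By \eqref{eq:quad}, $\E\bt_{PS}(t)\to\bar{\bm\phi}$, so
\[
\liminf_{t\to\infty}D(t)\ge\|\bar{\bm\phi}-\bt^*\|^2=\Big(w_{u_0}-\frac1{MC}\Big)^2>0 .
\]
This lower bound does not depend on $\eta$. The asserted bound tends to $Y_0/\eta$, or to $Y_0/(\kappa\eta)$ if $X$ replaces $X_0$. Both limits are $O(\eta)$.

\textit{Part (iii).} Take $N=\sigma_h=\sigma_z=\bar\beta_c=\beta_{IS,c}=1$ and $P_t=2^t$. Let $\eta(0)=\eta\le1/2$ and $\eta(t)=0$ for $t\ge1$. Give every MU the loss
\[
f(\bm x)=\tfrac12\|\bm x\|^2+\tfrac\lambda2(x_1)_+^2,\qquad (x)_+=\max\{x,0\},\quad\lambda>0,
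\]
and start at $\bt=(-1,0)$. Then $L=1+\lambda$, $\bt^*=\bm0$ and $\zeta=0$. Round $0$ has two steps with a Lipschitz gradient, and later rounds add only noise with summable variances. So Assumption~\ref{as:grad} holds with a $G$ independent of $\eta$.

In round $0$, every first gradient equals $\bt$. The errors $\bm e_c^1$ are therefore independent, and $\bm e_c^1=\bm\xi_c+O(\eta)$ in root mean square. Here $\bm\xi_c\in\mathbb R^2$ is distributed as $\bm\xi$, the product of two independent $\mathcal{CN}(0,1)$ variables. It follows that
\[
\bm s_c^3=-\eta\big(\bt+\nabla f(\bt+\bm\xi_c)\big)+O(\eta^2).
\]
Expand $D(1)$ using \eqref{eq:split} and \eqref{eq:PSvar}, with $a=1$ and $b=q_c=1/C$. The terms containing only errors contribute $T_4+O(\eta^2)$, and $\bm s_c^3$ is orthogonal to every error except $\bm e_c^1$. With $\epsilon=(C+1)/C^2$, we get
\begin{align*}
D(1)&=1+T_4-\frac{2\eta}C\,\E\ip{\bt+\nabla f(\bt+\bm\xi)}{\bt+\epsilon\bm\xi}+O(\eta^2)\\
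&=1+T_4+\frac{2\eta}C\Big(\lambda\,\E\big[(\xi_1-1)_+(1-\epsilon\xi_1)\big]-2-\epsilon\Big)+O(\eta^2).
\end{align*}
Since $\xi_1$ has finite variance and exceeds $1$ with positive probability, the last expectation is positive for large $C$. Fix such a $C$, and then fix $\lambda$ so large that the coefficient of $\eta$ is positive. For small $\eta>0$, we conclude that $D(1)>1+Y_0=D(0)+Y_0$. \hfill$\blacksquare$

\end{document}
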